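\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathsf{V}}
\newcommand{\env}{\mathsf{env}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\clo}{\mathsf{clo}}
\newcommand{\Mod}{\mathsf{mod}}
\newcommand{\hp}{\mathsf{hp}}
\newcommand{\MQ}{\mathsf{MQ}}
\newcommand{\EQ}{\mathsf{EQ}}
\newcommand{\HEQ}{\mathsf{EQ}^{\mathrm{Horn}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}

\title{Learning Horn Envelopes via Queries\\ from Targets with Few Non-Horn Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
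Blum, Koudijs, Ozaki and Touileb learn the Horn envelope of an unknown CNF from membership and equivalence queries, in polynomial time if the CNF has few non-Horn examples. We determine how far tractability extends when closeness to Horn is measured by the number $t$ of non-Horn \emph{rules}. Let $n$ be the number of variables and let $S$ bound the sizes of the target and of its envelope. For fixed $t$, a simple polynomial time algorithm uses $O(n^{t+1}S+n^2S^2)$ equivalence queries. Our main result is that every polynomial time learner needs $\Omega(n^{t+1})$ equivalence queries, already for $S\le n^{1+\varepsilon}$, unless juntas can be learned from uniform random examples in fixed-parameter time. The learner may use arbitrary hypotheses and any polynomial number of membership queries. Under this assumption, polynomial time is therefore achievable exactly when $t$ is bounded. The lower bound carries over to ordinary CNF learning and to learners that replace equivalence queries by sampling. We also repair the published reduction from CNF learning to envelope learning and prove its converse.
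\end{abstract}

\section{Introduction}

Rules are among the most readable summaries of what a trained model has learned, and one way to obtain them is to question the model. In Angluin's exact learning framework~\cite{Ang88}, a learner asks for the label of an assignment (a \emph{membership query}) or proposes a hypothesis and receives a counterexample (an \emph{equivalence query}). These queries suffice to learn Horn formulas in polynomial time~\cite{AFP92}.

A trained model has no reason to be a Horn formula. Blum, Koudijs, Ozaki and Touileb~\cite{BKOT} therefore let the oracles answer according to an arbitrary CNF and ask for its \emph{Horn envelope}, the strongest Horn formula that it entails. They give an algorithm that is polynomial when the target and its envelope disagree on polynomially many assignments, called \emph{non-Horn examples}. They complement it with a reduction from CNF learning, whose targets have one non-Horn rule for each variable of the CNF.

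Much lies between these two results. A single non-Horn rule such as $v_1\vee v_2$ already has $2^{n-2}$ non-Horn examples. Such rules arise naturally. The attributes in~\cite{BKOT} are one-hot encoded, and requiring an attribute to have a value takes exactly one non-Horn rule. We ask how many non-Horn rules an efficient learner can tolerate and what each of them costs.

A lower bound faces \textbf{three difficulties}. The \textbf{first} is that a hard CNF may have an exponentially large envelope, and then a polynomial learner is entitled to exponential time. This happens in the reduction of~\cite{BKOT} (see Appendix~\ref{app}). The \textbf{second} is that membership queries are very effective against Horn rules. The usual way of disabling them is to attach digital signatures to the examples~\cite{AK95}, and the usual encoding of the verifier has many non-Horn rules. The \textbf{third} is that a target with $t$ non-Horn rules splits into only $O(n^t)$ Horn cases. The learner can inspect all of them and sees every variable, so the target has to look random on all cases at once.

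\paragraph{Our contribution}
Below, $S$ bounds the sizes of the target and of its envelope.
\begin{enumerate}
\item For fixed $t$, every polynomial time learner needs more than $(n/(t+2))^{t+1}$ equivalence queries, for infinitely many $n$ and with $S\le n^{1+\varepsilon}$, unless juntas are fixed-parameter learnable from uniform examples (Theorem~\ref{thm:main}). This holds even if the learner is told the non-Horn rules and the envelope consists of the remaining rules. Any unbounded number of non-Horn rules then excludes polynomial time (Corollary~\ref{cor:unbounded}). Sampling does not help (Theorem~\ref{thm:sampling}).
\item Splitting into cases gives a learner with $O(n^{t+1}S+n^2S^2)$ equivalence queries, regardless of the number of non-Horn examples (Theorem~\ref{thm:upper}). So the exponent in the lower bound is right up to an additive constant independent of $t$.
\item Envelopes are learnable in time polynomial in $n$ and $S$ if and only if CNFs are (Theorem~\ref{thm:equiv}). If the size of the target is left out, as in the definition of~\cite{BKOT}, then polynomial time is unconditionally impossible (Corollary~\ref{cor:k}).
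\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:envelope} gives the algorithm and removes the first difficulty. Section~\ref{sec:hard} removes the other two and proves the main result. Section~\ref{sec:sampling} treats sampling and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

We begin with the learning of Horn formulas and their extensions, and then turn to the sources of our hardness assumption and technique.

\subsection{Between Horn Formulas and CNFs}

The Horn learner is due to Angluin, Frazier and Pitt~\cite{AFP92}; see also~\cite{AB11}. Allowing two positive literals per rule makes the problem as hard as learning CNFs~\cite{Fra94}, and Hermo and Ozaki~\cite{HO20} study classes in between. Angluin and Kharitonov~\cite{AK95} use signatures to show that membership queries do not help with CNFs if one-way functions exist. Daniely and Vardi~\cite{DV21} derive hardness without membership queries from local pseudorandom generators. Horn formulas with existentially quantified variables are cryptographically hard as well (see the discussion in~\cite{tC26}), whereas our targets have no hidden variables. We know of no earlier lower bound for a constant or slowly growing number of non-Horn rules.

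Envelopes of explicitly given sets of models were studied in~\cite{DP92,KKS95}. Babin~\cite{Bab26} recently showed that they cannot be computed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$. Borchmann, Hanika and Obiedkov~\cite{BHO20} approximate envelopes with an implication oracle. The closest work to ours is~\cite{BKOT}, whose oracles we use. Running a Horn learner on each of several restrictions, as we do in the upper bound, is a standard idea in the spirit of Bshouty's divide and conquer learners~\cite{Bsh97}.

\subsection{Juntas and Pseudorandomness}

Learning a function of $j$ out of $\nu$ variables from uniform examples is a long-standing problem~\cite{MOS04}. The best bound we know is about $\nu^{0.6j}$~\cite{Val15}. Vardi~\cite{Var26} proves hardness of the distribution-free version from subexponential LWE; our assumption concerns the uniform distribution.

Blum, Furst, Kearns and Lipton~\cite{BFKL93} proposed building pseudorandom objects from hard learning problems, juntas among them. The tree in Section~\ref{sec:trees} follows a known method of expanding weak pseudorandom functions, in which outputs are fed back as inputs under independent keys~\cite{DN02,MS07}; see also~\cite{GGM86,NR99}. Its analysis is the usual hybrid argument. What we add is that all paths of such a tree, with all intermediate values, can be described by Horn rules and one non-Horn rule per inner level, and that the envelope can be made small.

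\section{Preliminaries}\label{sec:prelim}

We write $[q]=\{1,\dots,q\}$. Logarithms are to base $2$.

\subsection{Propositional Logic}

Let $\V$ be a set of $n\ge2$ variables. An assignment is identified with the set $x\subseteq\V$ of its true variables, and $\Mod(\varphi)$ is the set of assignments satisfying $\varphi$. A \emph{rule} is a clause $\bigwedge P\to\bigvee Q$ with $P,Q\subseteq\V$. It is \emph{Horn} if $|Q|\le1$. A CNF is a conjunction of rules, and its \emph{Horn part} $\hp(\varphi)$ is the conjunction of its Horn rules. A \emph{metarule} is a conjunction of Horn rules with a common antecedent $P$. A \emph{term} is a consistent conjunction of literals.

Let $\clo(M)$ be the set of intersections of non-empty subfamilies of $M$. A set $M$ is the set of models of a Horn formula iff $M=\clo(M)$~\cite{DP92}.

\begin{definition}[Horn envelope]
The \emph{envelope} $\env(\varphi)$ is a Horn formula with the fewest metarules whose set of models is $\clo(\Mod(\varphi))$. Its number of metarules is $|\env(\varphi)|$. The \emph{non-Horn examples} of $\varphi$ are the members of $\clo(\Mod(\varphi))\setminus\Mod(\varphi)$.
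\end{definition}

\subsection{Learning via Queries}

The query $\MQ_\varphi(x)$ tells whether $x\models\varphi$. The query $\EQ_\varphi(\psi)$ is answered ``yes'' if $\psi\equiv\varphi$, and $\HEQ_\varphi(\psi)$ is answered ``yes'' if $\env(\psi)\equiv\env(\varphi)$. Otherwise both return an assignment on which $\psi$ and $\varphi$ differ. We call answers that follow these conventions \emph{legal}.

An \emph{envelope learner} has access to $\MQ_\varphi$ and $\HEQ_\varphi$. It is given $\V$ and a number $S\ge1$ that bounds both $|\env(\varphi)|$ and the number of rules of $\varphi$. It may be randomised, and against every legal oracle it must output a Horn formula equivalent to $\env(\varphi)$ with probability at least $2/3$. A \emph{CNF learner} is defined likewise, except that it uses $\EQ_\varphi$, outputs a hypothesis equivalent to $\varphi$, and $S$ need only bound the number of rules. Hypotheses are arbitrary Boolean circuits. Bounds on time and queries refer to all runs with legal answers, and \emph{polynomial time} means $(nS)^{O(1)}$. This is more generous than the definition in~\cite{BKOT}, which omits the size of $\varphi$, so our lower bounds apply there too.

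\begin{proposition}[\cite{AFP92,AB11}]\label{prop:afp}
There is a deterministic algorithm HORN that learns every Horn formula with at most $S$ metarules from $\MQ$ and $\EQ$ in polynomial time. It asks $O(nS)$ equivalence queries and $O(nS^2)$ membership queries, and its hypotheses are Horn formulas with at most $S$ metarules.
\end{proposition}

\subsection{Learning Juntas}

A \emph{$j$-junta} is a function $f:\{0,1\}^\nu\to\{0,1\}$ that depends on at most $j$ coordinates, its \emph{relevant} coordinates.

\begin{definition}
Juntas are \emph{fixed-parameter learnable} if there are a function $F$, a constant $C$ and a randomised algorithm with the following property. Given $j$ and independent examples $(x,f(x))$ of a $j$-junta $f$, with $x$ uniform, it outputs $f$ with probability at least $2/3$ in time $F(j)\,\nu^{C}$.
\end{definition}

\section{Learning the Envelope and Learning the Target}\label{sec:envelope}

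In this section we reduce envelope learning to learning the target and vice versa. The first reduction yields our algorithm. The second underlies all our lower bounds.

\subsection{The Algorithm}

An accepted hypothesis need not be Horn. We first show that any accepted hypothesis is enough to recover the envelope.

\begin{lemma}\label{lem:extract}
Given $\psi$ with $\env(\psi)\equiv\env(\varphi)$, one can compute a Horn formula equivalent to $\env(\varphi)$ with $O(n^2S^2)$ queries to $\HEQ_\varphi$, in time polynomial in $n$, $S$ and the size of $\psi$.
\end{lemma}

\begin{proof}
Let $K=\clo(\Mod(\varphi))=\clo(\Mod(\psi))$. The oracle provides two tests.
\begin{itemize}
\item[(i)] For any formula $\chi$, it accepts $\psi\vee\chi$ iff $\Mod(\chi)\subseteq K$.
\item[(ii)] For any Horn rule $h$, it accepts $\psi\wedge h$ iff $K\subseteq\Mod(h)$. Indeed, the inclusion gives $\psi\wedge h\equiv\psi$, and acceptance gives $K=\clo(\Mod(\psi\wedge h))\subseteq\Mod(h)$.
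\end{itemize}
We run HORN with target $K$. A membership query $x$ is answered by (i), with the term whose only model is $x$.

For an equivalence query $G$, apply (ii) to each of the $O(nS)$ rules of $G$. Suppose a rule $h$ with antecedent $P$ fails. Then $K$ has a least member containing $P$, and this member falsifies $h$. It consists of the variables $v$ for which $\bigwedge P\to v$ passes (ii), so $n$ more tests yield a counterexample. If all rules pass, apply (i) to $G$. If this test passes too, then $\Mod(G)=K$. Otherwise build a term $\tau$ one variable at a time, using (i) to maintain $\Mod(G\wedge\tau)\not\subseteq K$. After $n$ tests, $\tau$ describes a counterexample. The bound follows from Proposition~\ref{prop:afp}.
\end{proof}

Algorithm~\ref{alg} keeps a copy HORN$_\tau$ with target $\varphi\wedge\tau$ for each short term $\tau$. Its membership queries are answered using $\MQ_\varphi$. This target need not be Horn, so a copy is \emph{discarded} as soon as it fails to behave as Proposition~\ref{prop:afp} guarantees for targets with $S$ metarules.

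\begin{algorithm}[ht]
\caption{Envelope learner for $t$ non-Horn rules}\label{alg}
start HORN$_\tau$ for every term $\tau$ with at most $t$ literals\;
\Repeat{the answer is ``yes''}{
 run each remaining copy until it waits on an equivalence query $G_\tau$ or is discarded\;
 ask $\HEQ_\varphi(\psi)$, where $\psi=\bigvee_\tau G_\tau$ over the remaining copies\;
 pass a counterexample $x$ to each copy for which $G_\tau$ and $\varphi\wedge\tau$ differ on $x$\;
}
\Return the result of Lemma~\ref{lem:extract} on $\psi$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
For $t\ge1$, Algorithm~\ref{alg} learns the envelope of every CNF with at most $t$ non-Horn rules in time $n^{O(t)}S^{O(1)}$, using $O((2n+1)^t\,nS+n^2S^2)$ equivalence queries.
\end{theorem}

\begin{proof}
There are at most $(2n+1)^t$ copies, and each consumes $O(nS)$ counterexamples. It suffices to show that every counterexample $x$ is passed to some copy. If $x\not\models\varphi$, then $x\models G_\tau$ for some remaining $\tau$, and that copy receives it. If $x\models\varphi$, choose from each non-Horn rule a literal true in $x$, and let $\tau$ be their conjunction. Then $\varphi\wedge\tau\equiv\hp(\varphi)\wedge\tau$ is a Horn formula with at most $S$ rules. The copy HORN$_\tau$ gets only legal answers, so it has not been discarded. As $x\models\varphi\wedge\tau$ and $x\not\models G_\tau$, it receives $x$.
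\end{proof}

\subsection{Locking a Target}

We now modify a CNF so that its envelope becomes its Horn part. The additional models that achieve this are protected by a password, as in Angluin's adversary argument for singletons~\cite{Ang88}.

Let $\varphi$ be a CNF over $\V$ with satisfiable Horn part $H$ and non-Horn rules $c_1,\dots,c_t$. Take new variables $Z=\{a,b,z_1,\dots,z_\ell\}$. For $\pi\subseteq\{z_1,\dots,z_\ell\}$, put $A_\pi=\{a\}\cup\pi$ and $B_\pi=Z\setminus A_\pi$. Let $\Lambda_\pi$ consist of the $2\ell+1$ Horn rules expressing
\[
a\wedge b\to\bot,\qquad z_i\leftrightarrow a\ \ (z_i\in\pi),\qquad z_i\leftrightarrow b\ \ (z_i\notin\pi).
\]
Its models over $Z$ are $\emptyset$, $A_\pi$ and $B_\pi$. The \emph{locked formula} is
\[
\varphi_\pi:=H\wedge\Lambda_\pi\wedge\bigwedge_{i\le t}(c_i\vee a\vee b).
\]
It has $t$ non-Horn rules, just as $\varphi$ does.

\begin{lemma}\label{lem:lock}
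We have $\env(\varphi_\pi)\equiv\hp(\varphi_\pi)=H\wedge\Lambda_\pi$, and these envelopes are pairwise inequivalent. The non-Horn examples of $\varphi_\pi$ are the $x\subseteq\V$ that satisfy $H$ but not $\varphi$.
\end{lemma}

\begin{proof}
The models of $\varphi_\pi$ are the models $x\subseteq\V$ of $\varphi$, together with $x\cup A_\pi$ and $x\cup B_\pi$ for every model $x\subseteq\V$ of $H$. The last two intersect in $x$. So the closure contains every model of $H\wedge\Lambda_\pi$. It contains nothing else, because this formula is Horn and is entailed by $\varphi_\pi$. Since $H$ is satisfiable, the closure determines $\pi$.
\end{proof}

A \emph{blind strategy} for $\varphi$ answers the queries of an envelope learner over $\V\cup Z$ without reference to any $\pi$. It answers a membership query $x$ with ``yes'' iff $x\subseteq\V$ and $x\models\varphi$. It answers an equivalence query $\psi$ with some $x\subseteq\V$ on which $\psi$ and $\varphi$ differ. It may be randomised, and it may \emph{give up} at any query instead of answering.

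\begin{lemma}\label{lem:blind}
Suppose that $\A$, given a fixed $S$, learns the envelope of every $\varphi_\pi$ with at most $T$ queries, and possibly within further bounds on time and on equivalence queries. Run $\A$ against a blind strategy, and cut the run off if $\A$ is about to break a bound. Then the strategy gives up with probability at least $2/3-(T+1)2^{-\ell}$.
\end{lemma}

\begin{proof}
Call $\pi$ \emph{exposed} if some membership query $x$ has $x\cap Z\in\{A_\pi,B_\pi\}$, or if some hypothesis or the output has the same envelope as $\varphi_\pi$. Each query exposes at most one $\pi$, and so does the output. A uniform $\pi$, chosen independently of the run, is thus exposed with probability at most $(T+1)2^{-\ell}$.

Consider the oracle for $\varphi_\pi$ that follows the strategy until it gives up or proposes an illegal answer, and that answers in some legal way from then on. Suppose the strategy does not give up and $\pi$ is not exposed. Then all its answers are legal for $\varphi_\pi$, so the two runs coincide. In particular the run is not cut off, and $\A$ does not output $\env(\varphi_\pi)$. As $\A$ fails with probability at most $1/3$ for each $\pi$, the claim follows.
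\end{proof}

The ``if'' direction of the next theorem is the hardness statement of~\cite{BKOT}, in our more generous size measure. We use the same encoding, which goes back to Frazier~\cite{Fra94}, and add the lock. Let $\enc(\varphi)$ have variables $v$ and $\bar v$ for $v\in\V$. Its rules are $v\vee\bar v$ and $v\wedge\bar v\to\bot$ for each $v$, and $\bigwedge P\wedge\bigwedge_{v\in Q}\bar v\to\bot$ for each rule $\bigwedge P\to\bigvee Q$ of $\varphi$. Its models are the sets $\hat x=x\cup\{\bar v\mid v\notin x\}$ with $x\models\varphi$.

\begin{theorem}\label{thm:equiv}
There is a polynomial time CNF learner if and only if there is a polynomial time envelope learner for all CNFs.
\end{theorem}

\begin{proof}
Given a CNF learner, send its equivalence queries, and finally its output, to $\HEQ_\varphi$. Every counterexample is legal for $\EQ_\varphi$, so with probability at least $2/3$ some hypothesis is accepted. Then apply Lemma~\ref{lem:extract}.

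Conversely, let $\A$ be an envelope learner and let $\varphi$ have at most $S$ rules. After asking $\EQ_\varphi(\bot)$ we may assume that $\varphi$ is satisfiable. By Lemma~\ref{lem:lock}, $S+2n+2\ell+1$ is a valid size bound for every $\enc(\varphi)_\pi$. So the time bound $T$ of $\A$ is polynomial in $n,S,\ell$, and $(T+1)2^{-\ell}\le1/6$ for some $\ell=O(\log(nS))$.

We play a blind strategy for $\enc(\varphi)$, answering membership queries through $\MQ_\varphi$. On a hypothesis $\psi$ we submit $x\mapsto\psi(\hat x)$ to $\EQ_\varphi$. If a counterexample $x$ comes back, we return $\hat x$. If the answer is ``yes'', we give up, having learned $\varphi$. By Lemma~\ref{lem:blind} this happens with probability at least $1/2$, so two attempts suffice.
\end{proof}

The lock also shows why the size of the target has to be a parameter, and that a bound in terms of $n$, $|\env(\varphi)|$ and the number $k$ of non-Horn examples must be at least linear in $k$.

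\begin{corollary}\label{cor:k}
Let $n=3\ell+4$ and $1\le k\le2^{\ell-3}$. On some target with $n$ variables, $|\env(\varphi)|<n$ and $k$ non-Horn examples, any envelope learner asks more than $k$ equivalence queries or more than $2^{\ell-3}$ queries in total.
\end{corollary}

\begin{proof}
Take $2\ell+2$ variables, and draw distinct $x_1,\dots,x_k$ uniformly from the $4^\ell$ assignments that omit two fixed variables. Let $\varphi$ have, for each $i$, the rule falsified by $x_i$ alone. These rules are non-Horn, so every $\varphi_\pi$ has the stated parameters by Lemma~\ref{lem:lock}. Suppose a learner respects both bounds on all these targets.

Our blind strategy reveals $x_1,x_2,\dots$ in order. If a hypothesis rejects some assignment disjoint from $Z$ other than the revealed ones, the first such assignment is a \emph{guess} and is returned. Otherwise the next $x_i$ is revealed and returned. Membership queries also count as guesses. The strategy gives up when a guess is an unrevealed $x_i$.

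In the run that treats all guesses as wrong, each guess depends only on the revealed points and the learner's coins. Hence the strategy gives up with probability at most $2^{\ell-3}k/(4^\ell-k)<1/32$. Lemma~\ref{lem:blind} gives at least $2/3-1/4$, a contradiction.
\end{proof}

\section{Hardness with Few Non-Horn Rules}\label{sec:hard}

We use juntas to label a tree with $N$ leaves so that the labels look random. We then describe the paths of this tree by a CNF that is much smaller than $N$. A learner that does not spend an equivalence query on every leaf can tell these labels from random ones.

\subsection{Keyed Trees}\label{sec:trees}

Asymptotic notation now refers to $\nu\to\infty$. A pair of integer functions $q=q(\nu)\ge2$ and $d=d(\nu)\ge2$ is \emph{admissible} if it is computable in time $\nu^{O(1)}$ and $N:=q^d\le\nu^{O(1)}$. The \emph{nodes} of depth $i\in\{0,\dots,d\}$ are the words in $[q]^i$. The $N$ nodes of depth $d$ are the \emph{leaves}. A \emph{labelling} $w$ gives each node $u$ a matrix $w_u\in\{0,1\}^{\nu\times\nu}$. Let $\rho(w_u)\in\{0,1\}^\nu$ be its vector of row parities.

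Let $g:\{0,1\}^j\to\{0,1\}$ be non-constant, with $4^j\le\nu$. Let $p$ be the fraction of inputs on which $g$ is $1$, so that $\nu^{-1/2}\le p\le1-\nu^{-1/2}$. A \emph{$p$-bit} is a random bit that is $1$ with probability $p$, and $\mu$ is the distribution of a $\nu\times\nu$ matrix of independent $p$-bits. We use two facts.
\begin{itemize}
\item[(F1)] Every matrix has probability at most $(1-\nu^{-1/2})^{\nu^2}\le2^{-\nu}$ under $\mu$.
\item[(F2)] Under $\mu$, the row parities are independent, and each is $1$ with a probability within $|1-2p|^\nu\le e^{-2\sqrt\nu}$ of $1/2$.
\end{itemize}
All constants and error terms below are independent of $j$ and $g$.

A \emph{key} is a tuple $\kappa$ of $j$ distinct elements of $[\nu]$. It defines the junta $g_\kappa(x)=g(x_{\kappa_1},\dots,x_{\kappa_j})$. A \emph{slot} is a tuple $(i,c,\alpha,\beta)\in[d]\times[q]\times[\nu]\times[\nu]$. The entries $w_{uc}[\alpha,\beta]$ with $u\in[q]^{i-1}$ \emph{belong} to this slot.

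\begin{definition}
In a \emph{random labelling}, all matrices are drawn independently from $\mu$. In a \emph{keyed labelling}, the root matrix is drawn from $\mu$, each slot $(i,c,\alpha,\beta)$ gets an independent uniform key $\kappa$, and
\begin{equation}\label{eq:key}
w_{uc}[\alpha,\beta]=g_\kappa(\rho(w_u))\qquad\text{for all }u\in[q]^{i-1}.
\end{equation}
A \emph{distinguisher} is a randomised algorithm $\D(g,w)$ running in time $\nu^{O(1)}$ that, for all large $\nu$ and all $g$ as above, accepts a keyed labelling with probability at least $1/4$ higher than a random one.
\end{definition}

\begin{lemma}\label{lem:tree}
If some admissible pair has a distinguisher, then juntas are fixed-parameter learnable.
\end{lemma}

\begin{proof}
By padding the examples with random coordinates, we may assume that $\nu$ is large and that $\nu\ge4^j$.

\emph{Step 1: a test for a single junta.} Order the $L=dq\nu^2$ slots by non-decreasing depth $i$. For $0\le h\le L$, generate the labelling $W_h$ like a keyed one, except that the entries belonging to the first $h$ slots are independent $p$-bits. Then $W_0$ is keyed and $W_L$ is random.

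The test $\Delta_g$ receives $N$ pairs $(x,o)$ with independent uniform $x\in\{0,1\}^\nu$. In the \emph{planted} case, $o=g_\kappa(x)$ for one uniform key $\kappa$ shared by all pairs. In the \emph{null} case, the labels $o$ are independent $p$-bits. The test picks $h\in[L]$ uniformly, with slot $(i,c,\alpha,\beta)$, and assigns a separate pair $(x_u,o_u)$ to each node $u$ of depth $i-1$. It then builds a labelling as follows and runs $\D$ on it.
\begin{itemize}
\item Matrices of depth less than $i-1$ are drawn from $\mu$.
\item For $u$ of depth $i-1$, the matrix $w_u$ is drawn from $\mu$ conditioned on $\rho(w_u)=x_u$. This is done row by row by rejection sampling, with at most $\nu$ attempts per row.
\item The entry $w_{uc}[\alpha,\beta]$ is set to $o_u$.
\item All other entries of depth at least $i$ are generated as in $W_h$, with keys chosen by the test.
\end{itemize}
In both $W_{h-1}$ and $W_h$, the matrices of depth at most $i-1$ are independent draws from $\mu$. By (F2), the test produces these matrices correctly up to statistical distance $2^{-\Omega(\sqrt\nu)}$, including the chance that rejection sampling fails. Up to this distance, it therefore builds $W_{h-1}$ in the planted case and $W_h$ in the null case. Averaging over $h$, its acceptance probabilities in the two cases differ by at least $1/(4L)-2^{-\Omega(\sqrt\nu)}\ge1/(5L)$.

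\emph{Step 2: finding a relevant coordinate.} Let $f$ be a non-constant $j$-junta. For each non-constant $g$ on $j$ bits and each $0\le\lambda\le\nu$, consider the following experiment. Draw $N$ examples of $f$ and overwrite their first $\lambda$ coordinates by fresh random bits, keeping the labels. Apply one uniform permutation of the coordinates to all of them, and run $\Delta_g$. Let $P_{g,\lambda}$ be the acceptance probability.

If coordinate $\lambda$ is irrelevant, overwriting it does not change the distribution of an example. So $P_{g,\lambda}=P_{g,\lambda-1}$ for every $g$. On the other hand, $f=g_\kappa$ for some $g$ and $\kappa$. For this $g$, the experiment is the planted case when $\lambda=0$ and the null case when $\lambda=\nu$. Hence $|P_{g,\lambda}-P_{g,\lambda-1}|\ge\delta:=1/(5L\nu)$ for some $\lambda$.

Estimate all $P_{g,\lambda}$ to within $\delta/5$, with total failure probability at most $2^{-\nu}$. This takes time $2^{2^j}\nu^{O(1)}$. Some estimated difference then exceeds $\delta/2$, and every $\lambda$ for which this happens is relevant.

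\emph{Step 3: learning the junta.} This step is standard~\cite{MOS04}. Maintain a set $J$ of relevant coordinates, initially empty. Each assignment to $J$ restricts $f$ to a $j$-junta. Its examples are obtained by keeping the examples that match the assignment and overwriting the coordinates in $J$ by random bits. A non-constant restriction takes each value with probability at least $2^{-j}$, so sampling detects it, and Step 2 then adds a new coordinate to $J$. After at most $j$ rounds all restrictions are constant, and their values describe $f$.
\end{proof}

\subsection{Describing a Keyed Tree by Rules}

We use a \emph{selector} variable $e_{i,c}$ for each $i\in[d]$ and $c\in[q]$. The other variables come in pairs $y^0,y^1$, one pair for each \emph{wire} $y$, where $y^\xi$ says that $y$ carries the bit $\xi$. Every depth $i\in\{0,\dots,d\}$ has \emph{data wires} $y_{i,\alpha,\beta}$ for $\alpha,\beta\in[\nu]$. Every depth $i\ge1$ also has $\lceil\log q\rceil$ \emph{address wires}.

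Given any labelling $w$, a node $u$ of depth $i$ assigns values to the wires of depth $i$. The wire $y_{i,\alpha,\beta}$ gets
\[
w_u[\alpha,1]\oplus\dots\oplus w_u[\alpha,\beta],
\]
where $\oplus$ is addition modulo $2$. The address wires get the binary digits of $c-1$, where $c$ is the last letter of $u$. Thus the wires $y_{i,\alpha,\nu}$ carry $\rho(w_u)$, and the data wires together determine $w_u$.

For $u=c_1\cdots c_i$, let $x_u$ consist of the selectors $e_{1,c_1},\dots,e_{i,c_i}$ and of the variables that record the values assigned by all prefixes of $u$, from the root to $u$ itself. Let $M(w)$ consist of
\begin{itemize}
\item the assignments $x_u$ for the leaves $u$, and
\item the assignments $x_u\cup Y$, where $u$ has depth $d-1$ and $Y$ is a set of wire variables of depth $d$ containing no pair $y^0,y^1$.
\end{itemize}

For a keyed labelling, let $\theta$ be the CNF with the following rules.
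\begin{itemize}
\item[(R1)] $y^0\wedge y^1\to\bot$ for every wire $y$.
\item[(R2)] $\top\to y^\xi$ for every wire $y$ of depth $0$, where $\xi$ is its value at the root.
\item[(R3)] $e_{i,c}\to y^\xi$ for every selector and every address wire $y$ of depth $i$, where $\xi$ is the corresponding digit of $c-1$.
\item[(R4)] For every slot $(i,c,\alpha,\beta)$, with key $\kappa$, and all bits $\xi_0,\dots,\xi_j$,
\[
e_{i,c}\wedge y_{i,\alpha,\beta-1}^{\xi_0}\wedge\bigwedge_{r=1}^{j}y_{i-1,\kappa_r,\nu}^{\xi_r}\ \to\ y_{i,\alpha,\beta}^{\xi_0\oplus g(\xi_1,\dots,\xi_j)}.
\]
For $\beta=1$ we take only $\xi_0=0$ and omit the second conjunct.
\item[(R5)] $e_{i,1}\vee\dots\vee e_{i,q}$ for $1\le i\le d-1$.
\end{itemize}
Only the $d-1$ rules (R5) are non-Horn. Without them, a learner could leave out the selector of some depth, set the wires of that depth freely, and query the juntas of the next depth on inputs of its choice. Depth $d$ needs no such rule because no junta reads its wires.

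\begin{lemma}\label{lem:models}
For a keyed labelling $w$, we have $\Mod(\theta)=M(w)$.
\end{lemma}

\begin{proof}
Members of $M(w)$ satisfy (R1), (R2), (R3) and (R5) by construction. If a member contains the antecedent of a rule (R4), then its path has letter $c$ at depth $i$, and $\xi_0,\dots,\xi_j$ are the wire values on that path. By~\eqref{eq:key} it contains the consequent.

Conversely, let $x\models\theta$. By (R1) and (R3), $x$ has at most one selector of each depth. By (R5), its selectors therefore spell a node $u$ of depth $d-1$ or $d$. Induction on the depth, and within a depth on $\beta$, shows that (R2)--(R4) force $x_u\subseteq x$. By (R1), $x$ has no other wire variable of depth at most that of $u$. If $u$ is a leaf, then $x=x_u$. Otherwise $x=x_u\cup Y$, with $Y$ as required by (R1).
\end{proof}

In particular, membership in $\theta$ can be decided from $w$ without knowing the keys.

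Our hard targets are the locked formulas $\theta_\pi$ with $\ell=\nu$. Let $\mathcal F_\nu$ be the set of all of them, over all $j$, $g$, keys, root matrices and $\pi$. They have
\begin{equation}\label{eq:n}
n=dq+O(d\nu^2)
\end{equation}
variables. There are at most $2^{j+1}dq\nu^2\le2dq\nu^{5/2}$ rules (R4) and $O(dq\nu^2)$ other rules. By Lemma~\ref{lem:lock}, for large $\nu$ the number
\begin{equation}\label{eq:S}
S:=dq\nu^3
\end{equation}
bounds the size of both the target and its envelope. The variables and the $d-1$ non-Horn rules are the same throughout $\mathcal F_\nu$.

\subsection{The Lower Bound}

For a leaf $u$ and a matrix $w'$, let $x_u[w']$ be the assignment obtained like $x_u$ but with $w'$ in place of $w_u$. It lies in $M(w)$ iff $w'=w_u$. For assignments not of the form $x_u[w']$, membership in $M(w)$ does not depend on $w_u$.

\begin{proposition}\label{prop:main}
Let $(q,d)$ be admissible. Suppose that a polynomial time learner $\A$ learns the envelopes of all targets in $\mathcal F_\nu$ with at most $N=q^d$ equivalence queries, for all large $\nu$. Then juntas are fixed-parameter learnable.
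\end{proposition}

\begin{proof}
By Lemma~\ref{lem:tree} it suffices to build a distinguisher. Let $T=\nu^{O(1)}$ be the time bound of $\A$ for the values~\eqref{eq:n} and~\eqref{eq:S}. Fix an order of the leaves, all of which are initially \emph{unopened}. On input $(g,w)$, the algorithm $\D$ runs $\A$ for at most $T$ steps and $N$ equivalence queries, and answers as follows.
\begin{itemize}
\item On a membership query $x$, give up if $x=x_u$ for an unopened leaf $u$. Otherwise answer ``yes'' iff $x\in M(w)$.
\item On an equivalence query $\psi$, open the next leaf $u$. If $x_u\not\models\psi$, return $x_u$. Otherwise draw $10N$ \emph{decoys} $w'$ independently from $\mu$. If one of them has $w'\ne w_u$ and $x_u[w']\models\psi$, return $x_u[w']$. Otherwise give up.
\end{itemize}
The algorithm $\D$ accepts iff it gives up. It runs in time $\nu^{O(1)}$.

Suppose $w$ is keyed. By Lemma~\ref{lem:models}, $\D$ plays a blind strategy for $\theta$. By Lemma~\ref{lem:blind}, it accepts with probability at least $2/3-(T+1)2^{-\nu}=2/3-o(1)$.

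Suppose $w$ is random. Modify the experiment so that a membership query $x_u[w']$ with $u$ unopened is simply answered ``no''. The two experiments agree until $\D$ gives up. In the modified one, $w_u$ is not read before $u$ is opened. By (F1), each such query therefore has $w'=w_u$ with probability at most $2^{-\nu}$.

When $u$ is opened in the modified experiment, $w_u$ and the decoys are $10N+1$ independent draws from $\mu$, independent also of $\psi$ and of the labels of the inner nodes. Giving up requires one of two events. The first is that $w_u$ is the only draw whose assignment satisfies $\psi$. By symmetry, this has probability at most $1/(10N+1)$. The second is that some decoy equals $w_u$, which has probability at most $10N2^{-\nu}$. Altogether, $\D$ accepts with probability at most
\[
T2^{-\nu}+N\Big(\frac1{10N+1}+10N2^{-\nu}\Big)\le\frac1{10}+o(1).
\]
For large $\nu$ the gap between the two cases exceeds $1/4$.
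\end{proof}

\begin{theorem}\label{thm:main}
Assume that juntas are not fixed-parameter learnable. Fix $t\ge1$ and $\varepsilon>0$, and let $\A$ be a polynomial time envelope learner for CNFs with at most $t$ non-Horn rules. Then for infinitely many $n$ there is a target with $n$ variables, and with size bound $S\le n^{1+\varepsilon}$, on which $\A$ can be made to ask more than
\[
\Big(\frac{n}{t+2}\Big)^{t+1}
\]
equivalence queries. Moreover, the envelope of the target is equivalent to its Horn part, its non-Horn rules are fixed in advance for each $n$, and it has at most $2^{n^\varepsilon}$ non-Horn examples.
\end{theorem}

\begin{proof}
Take $d=t+1$ and $q=\nu^\gamma$ for an integer $\gamma\ge\max(3,3/\varepsilon)$. This pair is admissible. By Proposition~\ref{prop:main}, for infinitely many $\nu$ the learner asks more than $q^{t+1}$ equivalence queries on some target in $\mathcal F_\nu$.

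For large $\nu$, equation~\eqref{eq:n} gives $dq\le n\le(t+2)q$. Hence $q^{t+1}\ge(n/(t+2))^{t+1}$. Also $\nu^3\le n^\varepsilon$, so $S\le n^{1+\varepsilon}$ by~\eqref{eq:S}. By Lemma~\ref{lem:lock}, the envelope is the Horn part and every non-Horn example is a model of $\hp(\theta)$. Such a model has at most one selector per depth, so there are at most $(q+1)^d\,2^{O(\nu^2)}\le2^{n^\varepsilon}$ of them.
\end{proof}

\begin{corollary}\label{cor:unbounded}
Assume that juntas are not fixed-parameter learnable.
\begin{itemize}
\item[a)] No envelope learner runs in time $F(t)(nS)^{O(1)}$ on CNFs with $t$ non-Horn rules. If $t(n)\to\infty$, then there is no polynomial time envelope learner for CNFs with at most $t(n)$ non-Horn rules.
\item[b)] If $t(n)/\log n\to\infty$, then there is none even when every non-Horn rule is a disjunction of four variables.
\end{itemize}
\end{corollary}

\begin{proof}
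For (a), suppose the time is at most $F(t)(nS)^C$ for an integer $C\ge1$. With $\varepsilon=1$ and $t=3C$ this is $O(n^t)$, which contradicts Theorem~\ref{thm:main}. The proof of that theorem uses the learner only for large $n$, so the second statement follows in the same way.

For (b), suppose the time is at most $(nS)^C$. Take $q=2$ and $d=\lceil6C\log\nu\rceil$, an admissible pair. For large $\nu$ we have $nS\le\nu^6$, so the learner asks at most $\nu^{6C}\le N$ queries on $\mathcal F_\nu$. These targets have $O(\log n)$ non-Horn rules, all of the form $e_{i,1}\vee e_{i,2}\vee a\vee b$. Now apply Proposition~\ref{prop:main}.
\end{proof}

\begin{remark}[Ordinary equivalence queries]
For CNF learners the lock is unnecessary. Let a learner for $\theta$ ask fewer than $N$ equivalence queries, and treat its output as one more. On a keyed labelling, the answers of $\D$ are legal for $\theta$, and a correct hypothesis forces $\D$ to give up. The analysis for random labellings is unchanged. So, under the same assumption, polynomial time CNF learners need at least $(n/(t+2))^{t+1}$ equivalence queries for infinitely many $n$. Corollary~\ref{cor:unbounded} holds for them too, with disjunctions of two variables in (b).
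\end{remark}

\begin{remark}[An assumption is needed]
With an NP oracle, CNFs can be learned in randomised polynomial time from equivalence queries with circuit hypotheses~\cite{BCGKT96}. By Theorem~\ref{thm:equiv}, an unconditional proof of Corollary~\ref{cor:unbounded} would therefore imply $\mathrm{P}\ne\mathrm{NP}$.
\end{remark}

\section{Learning from Random Samples}\label{sec:sampling}

In the experiments of~\cite{BKOT}, equivalence queries are replaced by batches of random examples. The goal then becomes approximate, and one might hope that non-Horn rules become cheaper. We show that they do not.

A \emph{sampling learner} is given $\V$, $S$, the oracle $\MQ_\varphi$, and independent examples labelled by $\varphi$ from an unknown distribution. With probability at least $2/3$, it must output a circuit that disagrees with $\env(\varphi)$ with probability at most $1/4$ under that distribution.

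\begin{theorem}\label{thm:sampling}
Assume that juntas are not fixed-parameter learnable, and fix $t\ge1$ and $\varepsilon>0$. Every polynomial time sampling learner for CNFs with at most $t$ non-Horn rules needs more than $\frac1{10}(n/(t+2))^{t+1}$ examples, for infinitely many $n$ and with $S\le n^{1+\varepsilon}$. This holds even if it only has to succeed when $\varphi$ and $\env(\varphi)$ agree on the support of the distribution.
\end{theorem}

\begin{proof}
Take $q$ and $d$ as in Theorem~\ref{thm:main}. Suppose that $N/10$ examples and time $T=\nu^{O(1)}$ suffice for all large $\nu$. Given $w$, define a distribution by choosing a uniform leaf $u$ and then, with equal probability, either $x_u$ or $x_u[w']$ with $w'$ drawn from $\mu$. These assignments satisfy all non-Horn rules. For keyed $w$, the target $\theta_\pi$ and its envelope therefore agree on them by Lemma~\ref{lem:lock}.

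The distinguisher draws $\lfloor N/10\rfloor$ examples and opens their leaves. It runs the learner on them for at most $T$ steps, labelling examples and membership queries according to $M(w)$. If it obtains a circuit $\psi$, it draws a fresh $w'_u$ from $\mu$ for every leaf and computes
\[
E=\big|\{u\mid x_u\not\models\psi\}\big|+\big|\{u\mid x_u[w'_u]\models\psi\}\big|,
\]
where $u$ ranges over the leaves. It accepts iff it obtains $\psi$ and $E\le0.7N$.

Let $w$ be keyed. For a uniform $\pi$, all answers are correct for $\theta_\pi$ except with probability $T2^{-\nu}$. So $\psi$ has error at most $1/4$ with probability at least $2/3-o(1)$. In that case, $E$ has expectation at most $N/2+N2^{-\nu}$ by (F1). By Hoeffding's inequality, the distinguisher accepts with probability at least $2/3-o(1)$.

Let $w$ be random. As in Proposition~\ref{prop:main}, answering ``no'' to all queries $x_u[w']$ with $u$ unopened changes the run with probability at most $T2^{-\nu}$. After this change, the matrices $w_u$ and $w'_u$ of the unopened leaves are independent draws from $\mu$, even given $\psi$ and the labels of the inner nodes. Each of these at least $0.9N$ leaves thus contributes to $E$ an independent term with mean exactly $1$. By Hoeffding's inequality, the acceptance probability is $o(1)$. Lemma~\ref{lem:tree} now contradicts the assumption.
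\end{proof}

\section{Conclusion}\label{sec:conclusion}

We located the limit of efficient envelope learning in terms of the number of non-Horn rules. Any constant number can be handled in polynomial time, even with exponentially many non-Horn examples. Unless juntas are fixed-parameter learnable, nothing more is possible, and splitting into Horn cases is close to optimal: on targets of nearly linear size, polynomial time learners need $n^{t+\Theta(1)}$ equivalence queries. Under the same assumption, hardness thus sets in at any unbounded number of non-Horn rules, where the reduction of~\cite{BKOT} uses linearly many. Without a bound on this number, envelope learning is exactly as hard as CNF learning.

Two questions remain. The leading term of Theorem~\ref{thm:upper} exceeds our lower bound by the factor $S$, and we do not know how much of it is needed. We also do not know whether $O(\log n)$ unknown non-Horn rules of bounded width can be handled in polynomial time, which would match Corollary~\ref{cor:unbounded}(b).

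\appendix
\section{Exponential Envelopes without the Lock}\label{app}

The reduction in~\cite[Section 4.2]{BKOT} applies an envelope learner directly to $\enc(\varphi)$. It relies on a lemma stating that $\env(\enc(\varphi))$ is equivalent to a Horn formula of polynomial size, which performs unit propagation in $\varphi$. Unit propagation does not derive all implied literals in general. Ku\v{c}era and Savick\'y~\cite{KS20} show that making it do so can require exponentially many clauses. The following direct example shows that the lemma fails and that no other small Horn formula can take its place.

\begin{proposition}
For every $r\ge1$ there is a CNF $\varphi$ with $2r+1$ rules over $3r+1$ variables such that $|\env(\enc(\varphi))|\ge2^r$.
\end{proposition}

\begin{proof}
Let $\varphi$ consist of $v_0\vee v_1\vee\dots\vee v_r$ and, for $i\in[r]$, the rules $v_i\to v_0\vee v_i'$ and $v_i\to v_0\vee v_i''$. Let $X$ consist of exactly one of $\bar v_i'$ and $\bar v_i''$ for each $i\in[r]$. A model of $\varphi$ without $v_0$ contains both $v_i'$ and $v_i''$ for some $i$. So every model of $\enc(\varphi)$ containing $X$ contains $v_0$, and $X$ falsifies the envelope.

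Now let $Y\subsetneq X$, and pick an index $i\in[r]$ that does not occur in $Y$. Every assignment containing $v_0$ satisfies $\varphi$. The encodings of these assignments that contain $Y$ intersect in $Y\cup\{v_0\}$. The encoding of the model $\{v_i,v_i',v_i''\}$ contains $Y$ but not $v_0$. Hence $Y$ satisfies the envelope.

A metarule of the envelope that is falsified by $X$ has an antecedent $P\subseteq X$ and is also falsified by $P$. Thus $P=X$, and each of the $2^r$ sets $X$ needs its own metarule.
\end{proof}

\end{document}
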